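# LINEAR-COST MULTIGRID CYCLES REGARDLESS OF GALERKIN FILL-IN, FOR ASSEMBLED MATRICES AND SPARSE PROLONGATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric multigrid cycles with block diagonal smoothers for $n\times n$ positive definite matrices assembled from $O(n)$ small semidefinite elements. The prolongations are given and have at most $q$ nonzero entries per row, and the grid sizes decrease geometrically with ratio $\tau$. No bound is assumed on the operator complexity. Let $\alpha=\log\tau/\log(q\tau)$. We show that if the cycle index satisfies $\gamma<\tau^\alpha$, as it always does for the V-cycle, then the Galerkin cycle can be reproduced to any fixed accuracy with $O(n)$ operations and storage. A deterministic construction, with polynomial setup time, gives a spectrally equivalent preconditioner. A randomized construction, with setup time $O(n\log n)$, forms no coarse grid matrix except the coarsest one and nearly preserves the convergence factor in mean square. For integers $\tau,q\ge2$, the exponent $\alpha$ is optimal among linear programs that approximate the coarse grid products. If moreover $q>\tau$, all spectrally equivalent coarse grid matrices may have a superlinear number of nonzero entries.

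**Key words.** multigrid, non-Galerkin coarse grid matrices, operator complexity, convergence analysis, sampling

**AMS subject classifications.** 65F10, 65N55, 68W20

## 1. Introduction.

This paper is about the cost of multigrid cycles for a symmetric positive definite (SPD) $n\times n$ system

$$A\mathbf u=\mathbf b,\qquad A=\sum_{i=1}^m\mathbf c_i\mathbf c_i^T. \tag{1.1}$$

Here $m\le q_0n$, and each $\mathbf c_i\neq0$ is a given vector with at most $q_0$ nonzero entries. This form covers finite element matrices with semidefinite element matrices of bounded size, sparse diagonally dominant matrices, and sparse normal equations.

We number the levels from $0$ (finest) to $L$ (coarsest) and make the following assumptions.

- Level $k$ has $n_k\le n\tau^{-k}$ unknowns, where $\tau>1$, $n_0=n$, and $n_L\le q_0$.
- The prolongation $P_k$ is an $n_{k-1}\times n_k$ matrix of full column rank with at most $q$ nonzero entries per row. We write $\Pi_{j,k}=P_{j+1}\cdots P_k$ and $\Pi_k=\Pi_{0,k}$. The Galerkin matrices are $A_k=\Pi_k^TA\Pi_k$.
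- For $k<L$, the smoother $R_k$ is SPD and block diagonal with blocks of order at most $q_0$ (damped Jacobi, for instance). It satisfies $\lambda_{\max}(R_kA_k)\le\omega$, where $1\le\omega<2$. We set $R_L=A_L^{-1}$.

Given positive integers $\nu$ and $\gamma$, the cycle defines approximate inverses $X_k$ of $A_k$. One has $X_L=R_L$. For $k<L$, the vector $X_k\mathbf r$ is obtained from $\mathbf x=0$ as follows:

- Repeat $\nu$ times: $\mathbf x\leftarrow\mathbf x+R_k(\mathbf r-A_k\mathbf x)$.
- Repeat $\gamma$ times: $\mathbf x\leftarrow\mathbf x+P_{k+1}X_{k+1}P_{k+1}^T(\mathbf r-A_k\mathbf x)$.
- Repeat $\nu$ times: $\mathbf x\leftarrow\mathbf x+R_k(\mathbf r-A_k\mathbf x)$.

This is the usual Galerkin cycle, with $\gamma=1$ for the V-cycle and $\gamma=2$ for the W-cycle. Its iteration matrix is $T=I-X_0A$, and its convergence factor is $\rho=\|T\|_A$.

A uniform bound on $\rho$ does not make the method optimal, because the matrices $A_k$ fill in. Grid sizes can be controlled by the coarsening, and $q$ by truncating the prolongation [7]. The operator complexity, that is, the total number of nonzero entries of the $A_k$ relative to that of $A$, may nevertheless grow like a power of $n$. Notay [16] showed that a two-grid method tolerates the replacement of its coarse grid matrix by a spectrally equivalent one, and suggested looking for cheaper substitutes for the Galerkin matrices. We ask whether there are always substitutes that preserve the convergence of the whole cycle and make its cost linear.

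We show that there are, provided that

$$\gamma<\tau^{\alpha},\qquad\text{where}\quad\alpha=\frac{\log\tau}{\log(q\tau)}. \tag{1.2}$$

Fix any $\delta\in(0,1)$. In section 3, we construct a cycle of cost $O(n)$ whose approximate inverse $\widetilde X_0$ is SPD and satisfies

$$(1+\delta)^{-1}X_0\le\widetilde X_0\le(1+\delta)X_0 . \tag{1.3}$$

In section 4, we construct a randomized cycle of cost $O(n)$ whose setup takes only $O(n\log n)$ operations and succeeds with high probability. Its iteration matrix $\widehat T$ then satisfies, for all $\mathbf e$,

$$\mathbb E\,\widehat T=T,\qquad \mathbb E\|\widehat T\mathbf e\|_A^2\le(1-\delta)\|T\mathbf e\|_A^2+\delta\|\mathbf e\|_A^2 . \tag{1.4}$$

Neither result needs an approximation property, a geometric structure, or a bound on $\rho$.

Condition (1.2) always holds for the V-cycle. For the W-cycle it reads $q<\tau^{\log_2\tau-1}$, that is, $q\le3$ if $\tau=4$ and $q\le63$ if $\tau=8$. In this range, two-grid convergence factors uniformly below $1/2$ therefore yield a uniformly convergent method of linear cost, whatever the fill-in.

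The substitutes are kept in factored form. A few terms of (1.1) are selected, and the product on level $k$ is evaluated on the intermediate level $\lfloor\alpha k\rfloor$. Section 5 shows, for integers $\tau,q\geq 2$, that the resulting exponent is optimal for approximate coarse grid products. It also shows that the form (1.1) is needed, and that explicit sparse substitutes cannot work in general when $q>\tau$.

Non-Galerkin coarse grid matrices have been actively developed since [16]. The methods in [3, 9, 19] remove entries from the Galerkin matrices and compensate for them; see [10] for a recent approach by learning. They are often effective, but we know of no general guarantee for them on both multilevel convergence and cost. The bounds of [16] were sharpened in [22], still in terms of two-grid quantities. Perturbed V-cycles were analyzed for quadrature errors in [5], and V-cycles with non-Galerkin matrices can diverge [21].

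Guarantees on both convergence and cost are known for graph and connection Laplacians, with hierarchies built for that purpose [12]. They rest on spectral sparsification [2, 18], which we also use. Sampling was extended to finite element matrices in [1] and applied to projected finite element systems in [14]. Sparsification reduces the number of terms in $A_k=\sum_i(\Pi_k^T\mathbf c_i)(\Pi_k^T\mathbf c_i)^T$. This alone does not settle our question, because the terms themselves become dense.

Our results have limits. The prolongations and smoothers are given data: we do not address their construction, which in algebraic multigrid normally uses coarse grid matrices. Gauss–Seidel smoothing is not covered. The constants are not optimized, and we make no claim about practical running times.

Matrix inequalities are meant in the semidefinite sense. In the upper bounds, constants in $O(\cdot)$ depend only on $q_0,q,\tau,\omega,\nu,\gamma,\delta$. A real arithmetic operation, a memory access, and the drawing of a uniform or Gaussian random number each have unit cost.

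Section 2 contains two preliminary lemmas. Sections 3 and 4 prove (1.3) and (1.4). Section 5 gives the lower bounds and compares the results with earlier approaches.

## 2. Cycles and coarse grid products.

Call a sequence of SPD matrices $M_0,\dots,M_L$ *admissible* if

$$M_k\le A_k,\qquad P_{k+1}^TM_kP_{k+1}\le M_{k+1}\quad(k<L),\qquad M_L=A_L .$$

The Galerkin sequence is admissible. Consider the cycle in which $M_k$ replaces $A_k$ in every residual, the smoothers being unchanged, and denote its approximate inverses again by $X_k$.

Fix $k<L$ and write $M=M_k$, $C=P_{k+1}X_{k+1}P_{k+1}^T$, and $J=2\nu+\gamma$. A visit to level $k$ consists of the steps

$$\mathbf r_t=\mathbf r-M\mathbf x_{t-1},\qquad\mathbf y_t=V_t\mathbf r_t,\qquad\mathbf x_t=\mathbf x_{t-1}+\mathbf y_t\qquad(t=1,\dots,J), \tag{2.1}$$

with $\mathbf x_0=0$. Here $V_t=C$ for $\nu<t\le\nu+\gamma$, and $V_t=R_k$ otherwise. Set

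$$Q_t=2V_t-V_tMV_t,\qquad d_t=\mathbf r_t^TQ_t\mathbf r_t,\qquad d=\sum_{t=1}^Jd_t,\qquad a=\frac{\omega}{2-\omega}\ge 1 .$$

LEMMA 2.1. *For an admissible sequence, each $X_k$ is SPD and $X_k\le M_k^{-1}$. The eigenvalues of $CM$ lie in $[0,1]$, one has $Q_t\ge0$, and*

$$d=\mathbf r^T(2X_k-X_kMX_k)\mathbf r\le2\,\mathbf r^TX_k\mathbf r,\qquad\Big(\sum_{t=1}^J\|\mathbf y_t\|_M\Big)^2\le aJd. \tag{2.2}$$

*Proof.* The first claim holds on level $L$. Assume it on level $k+1$. The nonzero eigenvalues of $CM$ are those of $X_{k+1}P_{k+1}^TMP_{k+1}$, and they lie in $(0,1]$ by admissibility. The eigenvalues of $R_kM$ lie in $(0,\omega]$. Hence

$$I-X_kM=(I-R_kM)^\nu(I-CM)^\gamma(I-R_kM)^\nu \tag{2.3}$$

is self-adjoint, nonnegative, and of norm less than one in the $M$ inner product. This proves the first claim on level $k$.

Since $z^2\le a(2z-z^2)$ on $[0,\omega]$, we have $0\le V_tMV_t\le aQ_t$. Thus $\|\mathbf y_t\|_M^2\le ad_t$, and the Cauchy–Schwarz inequality gives the second part of (2.2). The first part holds because step $t$ increases $2\mathbf r^T\mathbf x-\|\mathbf x\|_M^2$ by $d_t$. ∎

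An *$N$-term matrix* on level $k$ is a matrix

$$F=\sum_{(i,\theta)}\theta\,(\Pi_k^T\mathbf c_i)(\Pi_k^T\mathbf c_i)^T,$$

where the sum runs over a list of at most $N$ pairs. Only the list is stored. The definition of $\alpha$ gives

$$q^\alpha=\tau^{1-\alpha}. \tag{2.4}$$

When (1.2) holds, we fix numbers $\lambda,\mu$ with

$$\gamma\tau^{1-\alpha}<\lambda<\mu<\tau . \tag{2.5}$$

LEMMA 2.2. *For any $0\le j\le k$, an $N$-term matrix on level $k$ can be applied to a vector in*

$$O\big(N(1+q+\dots+q^j)+n\tau^{-j}\big) \tag{2.6}$$

*operations. Assume (1.2), and consider a cycle that uses a multiple of $A$ on level $0$ and $O(n\lambda^{-k})$-term matrices on the levels $1\le k<L$. This cycle needs $O(n)$ operations and storage.*

*Proof.* To compute $F\mathbf x$, first form $\mathbf v=\Pi_{j,k}\mathbf x$, at cost $O(n\tau^{-j})$. For each pair $(i,\theta)$, expand $\mathbf g=\Pi_j^T\mathbf c_i$ along the rows of $P_1,\dots,P_j$. On level $l$ this produces a list of at most $q_0q^l$ indices and coefficients, in which repeated indices need not be merged. Add $\theta(\mathbf g^T\mathbf v)\mathbf g$ to an accumulator on level $j$. Finally, apply $\Pi_{j,k}^T$ to the accumulator. This proves (2.6).

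Now let $N=O(n\lambda^{-k})$ and $j=\lfloor\alpha k\rfloor$. By (2.4) and $\lambda<\tau$, the bound (2.6) is $O\big((k+1)\,n\,(\tau^{1-\alpha}/\lambda)^k\big)$. This also covers the smoothers and transfers on level $k$. Level $k$ is visited $\gamma^k$ times, and $\sum_k(k+1)(\gamma\tau^{1-\alpha}/\lambda)^k$ converges by (2.5). The lists of pairs and the vectors on all levels have total length $O(n)$. The workspace of one product is also $O(n)$, since $q^j\le\tau^k\le n$. ∎

## 3. Perturbed cycles.

The next theorem compares two complete cycles, for any cycle index. It uses no sparsity.

THEOREM 3.1. *Let $\widetilde A_0,\dots,\widetilde A_L$ be admissible, with $\widetilde A_k\ge(1-\varepsilon_k)A_k$ and $0\le\varepsilon_k\le1/2$ for $k<L$. Let $\widetilde X_k$ be the corresponding approximate inverses, and $X_k$ those of the Galerkin cycle. Then*

$$e^{-s_k}X_k\le\widetilde X_k\le e^{s_k}X_k,\qquad s_k=4aJ\sum_{l=k}^{L-1}\varepsilon_l . \tag{3.1}$$

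*Proof.* The sequence $M_k=A_k+\xi(\widetilde A_k-A_k)$ is admissible for $0\le\xi\le1$. In this proof $X_k$ refers to that sequence, and a dot denotes the derivative with respect to $\xi$. We show that

$$|\mathbf r^T\dot X_k\mathbf r|\le s_k\,\mathbf r^TX_k\mathbf r\qquad\text{for all }\mathbf r. \tag{3.2}$$

Integrating the derivative of $\log(\mathbf r^TX_k\mathbf r)$ then gives (3.1).

Inequality (3.2) holds on level $L$, because $\dot X_L=0$. Assume it on level $k+1$. Differentiating (2.1) gives

$$\dot{\mathbf x}_t=(I-V_tM)\dot{\mathbf x}_{t-1}+\dot V_t\mathbf r_t-V_t\dot M\mathbf x_{t-1}.$$

Put $t'=J+1-t$. Because $V_t=V_{t'}$,

$$(I-MV_{t+1})\cdots(I-MV_J)\mathbf r=(I-MV_{J-t})\cdots(I-MV_1)\mathbf r=\mathbf r_{t'} .$$

Therefore

$$\mathbf r^T\dot X_k\mathbf r=\sum_{t=\nu+1}^{\nu+\gamma}\mathbf r_{t'}^T\dot C\,\mathbf r_t-\sum_{t=1}^J\mathbf y_{t'}^T\dot M\,\mathbf x_{t-1}. \tag{3.3}$$

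We have $0\le-\dot M\le\varepsilon_kA_k\le2\varepsilon_kM$. By (2.2), the modulus of the second sum is at most

$$2\varepsilon_k\Big(\sum_t\|\mathbf y_t\|_M\Big)^2\le4aJ\varepsilon_k\,\mathbf r^TX_k\mathbf r .$$

By induction, $-s_{k+1}C\le\dot C\le s_{k+1}C$. The map $t\mapsto t'$ permutes the indices of the first sum. By the Cauchy–Schwarz inequality, the modulus of that sum is at most $s_{k+1}\sum_{t=\nu+1}^{\nu+\gamma}\mathbf r_t^TC\mathbf r_t$.

To bound this quantity, let $\mathbf w=\mathbf r_{\nu+1}$. Smoothing does not increase the $M^{-1}$ norm of the residual, so (2.3) yields

$$\begin{aligned}
\mathbf r^TX_k\mathbf r&=\mathbf r^TM^{-1}\mathbf r-\mathbf w^T(I-CM)^\gamma M^{-1}\mathbf w\\
&\ge\mathbf w^T\big(I-(I-CM)^\gamma\big)M^{-1}\mathbf w=\sum_{i=0}^{\gamma-1}\mathbf w^T(I-CM)^iC\,\mathbf w\\
&\ge\sum_{i=0}^{\gamma-1}\mathbf w^T(I-CM)^{2i}C\,\mathbf w=\sum_{t=\nu+1}^{\nu+\gamma}\mathbf r_t^TC\mathbf r_t .
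\end{aligned}$$

The last inequality holds because $0\le M^{1/2}CM^{1/2}\le I$. Thus (3.3) gives (3.2) with $s_k=s_{k+1}+4aJ\varepsilon_k$. ∎

Although level $l$ is visited $\gamma^l$ times, its tolerance enters $s_0$ only once. The tolerances may therefore decay at an arbitrarily slow geometric rate.

We combine this with the theorem of Batson, Spielman, and Srivastava [2], in the following form. If $G=\sum_i\mathbf g_i\mathbf g_i^T$ is SPD of order $n'$ and $0<\eta\le1$, then one can compute in polynomial time weights $\theta_i\ge0$, of which $O(n'/\eta^2)$ are nonzero, such that $G\le\sum_i\theta_i\mathbf g_i\mathbf g_i^T\le(1+\eta)G$.

THEOREM 3.2. *Under the assumptions of section 1, let (1.2) hold and let $0<\delta<1$. One can construct, deterministically and in polynomial time, a cycle that needs $O(n)$ operations and storage and whose approximate inverse is SPD and satisfies (1.3). In particular, $\|I-\widetilde X_0A\|_A\le\rho+\delta$.*

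*Proof.* Let $\zeta=(\lambda/\tau)^{1/2}$ and $\varepsilon_k=\zeta^k(1-\zeta)\ln(1+\delta)/(4aJ)$. Set $\widetilde A_0=(1-\varepsilon_1)A$ and $\widetilde A_L=A_L$. For $1\le k<L$, apply the theorem just quoted to the vectors $\Pi_k^T\mathbf c_i$ with $\eta=\varepsilon_k-\varepsilon_{k+1}$, and multiply the result by $1-\varepsilon_k$. This gives a matrix $\widetilde A_k$ with $O(n_k\zeta^{-2k})=O(n\lambda^{-k})$ terms. For all $k<L$,

$$(1-\varepsilon_k)A_k\le\widetilde A_k\le(1-\varepsilon_{k+1})A_k .$$

Hence $P_{k+1}^T\widetilde A_kP_{k+1}\le(1-\varepsilon_{k+1})A_{k+1}\le\widetilde A_{k+1}$, and the sequence is admissible. Theorem 3.1 gives (1.3), and Lemma 2.2 gives the cost. The last claim holds because the eigenvalues of $\widetilde X_0A$ lie in $[(1-\rho)/(1+\delta),\,1+\delta]$. ∎

## 4. Sampled cycles.

The setup in Theorem 3.2 is expensive and uses the Galerkin matrices. To avoid it, we replace each coarse grid product by a fresh unbiased estimate. The estimate need not be spectrally equivalent to $A_k$. Its error has only to be small in the norm defined by

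$$H_k=\sum_{l=k}^L\gamma^{\,l-k}\,\Pi_{k,l}R_l\Pi_{k,l}^T .$$

The reason is the following comparison of multiplicative and additive corrections, which is of a familiar type; cf. [11]. In this section, $X_k$ and the quantities of section 2 refer to the Galerkin cycle.

LEMMA 4.1. *Let $b=4\nu/(2-\omega)$. Then $X_k\le bH_k$. On each level $k<L$, one has $V_t\le bH_k$ for all $t$.*

*Proof.* Unfold the recursion that computes $\mathbf x=X_k\mathbf r$. Because the matrices are Galerkin, it is a sequence of updates

$$\mathbf x\leftarrow\mathbf x+\Pi_{k,l}\mathbf y,\qquad \mathbf y=R_l\Pi_{k,l}^T(\mathbf r-A_k\mathbf x),$$

in which level $l$ occurs at most $2\nu\gamma^{l-k}$ times. Each update increases $2\mathbf r^T\mathbf x-\|\mathbf x\|_{A_k}^2$ by

$$2\mathbf y^TR_l^{-1}\mathbf y-\mathbf y^TA_l\mathbf y\ge(2-\omega)\mathbf y^TR_l^{-1}\mathbf y .$$

Summing over the updates, the final $\mathbf x$ satisfies $\sum\mathbf y^TR_l^{-1}\mathbf y\le2\,\mathbf r^T\mathbf x/(2-\omega)$. Hence

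$$\mathbf r^T\mathbf x=\sum(\Pi_{k,l}^T\mathbf r)^T\mathbf y\le\big(2\nu\,\mathbf r^TH_k\mathbf r\big)^{1/2}\Big(\frac{2\,\mathbf r^T\mathbf x}{2-\omega}\Big)^{1/2},$$

which gives $X_k\le bH_k$. The second claim follows from $H_k=R_k+\gamma P_{k+1}H_{k+1}P_{k+1}^T$ and $b\ge1$. ∎

Given positive probabilities $p_1,\dots,p_m$, draw $N_k$ indices independently and give each drawn index $i$ the weight $1/(N_kp_i)$. This defines a random $N_k$-term matrix $\widehat A_k$ with $\mathbb E\widehat A_k=A_k$, as in randomized matrix multiplication [8].

A single distribution can serve all levels. As in [18], we estimate it by random probing. Here, however, no linear system has to be solved.

LEMMA 4.2. *Assume (1.2) and let $0<\beta\le1/2$. In $O(n\log(n/\beta))$ operations and $O(n)$ storage one can compute $p_1,\dots,p_m$ such that the following holds with probability at least $1-\beta$. For all $k$, $N_k$, and $\mathbf x$,*

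$$\mathbb E\|(\widehat A_k-A_k)\mathbf x\|_{H_k}^2\le\varepsilon_k^2\|\mathbf x\|_{A_k}^2,\qquad\varepsilon_k^2=\frac{3\omega}{1-\mu/\tau}\cdot\frac{n\mu^{-k}}{N_k}. \tag{4.1}$$

*Proof.* Let $G=\sum_{l=0}^L\mu^l\Pi_lR_l\Pi_l^T$ and $w_i=\mathbf c_i^TG\mathbf c_i>0$. Then

$$W=\sum_iw_i=\sum_l\mu^l\operatorname{tr}(R_lA_l)\le\frac{\omega n}{1-\mu/\tau}.$$

Since $\gamma\le\mu$, we also have $\Pi_kH_k\Pi_k^T\le\mu^{-k}G$. Suppose that $p_i\ge w_i/(3W)$ for all $i$. Bounding the variance of one draw by its second moment gives

$$\mathbb E\|(\widehat A_k-A_k)\mathbf x\|_{H_k}^2\le\frac1{N_k}\sum_i\frac{\mathbf c_i^T\Pi_kH_k\Pi_k^T\mathbf c_i}{p_i}\,(\mathbf c_i^T\Pi_k\mathbf x)^2\le\frac{3W\mu^{-k}}{N_k}\|\mathbf x\|_{A_k}^2 ,$$

which implies (4.1).

It remains to compute such probabilities. Factor $R_l=L_lL_l^T$ blockwise, and let $\mathbf z=\sum_l\mu^{l/2}\Pi_lL_l\mathbf g_l$ with independent standard Gaussian vectors $\mathbf g_l$. One sweep from level $L$ to level $0$ gives $\mathbf z$ in $O(n)$ operations. Each $\mathbf c_i^T\mathbf z$ is a centered Gaussian variable of variance $w_i$.

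Let $\widehat w_i$ be the average of $(\mathbf c_i^T\mathbf z)^2$ over $K$ independent copies of $\mathbf z$. The standard chi-square tail bound gives $\mathbb P(|\widehat w_i-w_i|>w_i/2)\le2e^{-K/32}$. Take $K=\lceil32\ln(2m/\beta)\rceil$ and $p_i=\widehat w_i/\sum_j\widehat w_j$. With probability at least $1-\beta$, all the $p_i$ are at least $w_i/(3W)$. ∎

The *sampled cycle* uses exact products on level $0$. On the levels $1\le k<L$, every product with $A_k$ is replaced by a product with a new independent copy of $\widehat A_k$, where

$$N_k=\lceil C_0\,n\lambda^{-k}\rceil,\qquad C_0=\frac{12\,ab\,\omega J^2}{\delta\,(1-\mu/\tau)(1-\lambda/\mu)} . \tag{4.2}$$

Its approximate inverses $\widehat X_k$ are random matrices, and $\widehat T=I-\widehat X_0A$.

THEOREM 4.3. *Under the assumptions of section 1, let (1.2) hold, and let $0<\delta<1$ and $0<\beta\le1/2$. The sampled cycle needs $O(n)$ operations and storage, after a setup of $O(n\log(n/\beta))$ operations that forms no coarse grid matrix other than $A_L$. With probability at least $1-\beta$ over the setup, (1.4) holds for all $\mathbf e$. In that case, the errors of successive cycles satisfy*

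$$\mathbb E\|\mathbf e^{(i)}\|_A^2\le\big(\rho^2+\delta(1-\rho^2)\big)^i\,\|\mathbf e^{(0)}\|_A^2 . \tag{4.3}$$

*Proof.* The matrix $A_L$ is obtained from $n_L\le q_0$ products through the finest level. After $O(m)$ preprocessing, an index can be drawn in constant time [20]. Since $n\lambda^{-k}\ge1$, we have $N_k=O(n\lambda^{-k})$. The cost bounds thus follow from Lemmas 2.2 and 4.2.

Assume (4.1), and put $\delta_k=4abJ^2\sum_{l=k}^{L-1}\varepsilon_l^2$, with $\varepsilon_0=0$. By (4.2), $\delta_k\le\delta<1$. We prove by downward induction that $\mathbb E\widehat X_k=X_k$ and

$$\mathbb E\|(\widehat X_k-X_k)\mathbf r\|_{A_k}^2\le\delta_k\,\mathbf r^T(2X_k-X_kA_kX_k)\mathbf r\qquad\text{for all }\mathbf r. \tag{4.4}$$

Both claims are trivial for $k=L$. Let $k<L$ and $M=A_k$. Step $t$ of the sampled cycle uses a matrix $\widehat V_t$ in place of $V_t$. It is either $R_k$ or an independent copy of $P_{k+1}\widehat X_{k+1}P_{k+1}^T$. The induction hypothesis and the Galerkin relation give, for every fixed $\mathbf s$,

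$$\mathbb E\widehat V_t=V_t,\qquad\mathbb E\|(\widehat V_t-V_t)\mathbf s\|_M^2\le\delta_{k+1}\,\mathbf s^TQ_t\mathbf s . \tag{4.5}$$

Let $\widehat{\mathbf x}_t$ be the sampled iterates, $\mathbf f_t=\widehat{\mathbf x}_t-\mathbf x_t$, and $v_t=\mathbb E\|\mathbf f_t\|_M^2$. Let $\mathbf h_t=(\widehat A_k-A_k)\widehat{\mathbf x}_{t-1}$ be the error of the product in step $t$. The computed residual is $\widehat{\mathbf r}_t=\mathbf r_t-M\mathbf f_{t-1}-\mathbf h_t$, and

$$\mathbf f_t=(I-V_tM)\mathbf f_{t-1}-V_t\mathbf h_t+(\widehat V_t-V_t)\widehat{\mathbf r}_t .$$

Given the previous steps, $\mathbf h_t$ has mean zero. Given $\mathbf h_t$ as well, the last term has mean zero. Hence $\mathbb E\mathbf f_t=0$ for all $t$. For the same reasons, the three terms of $\mathbf f_t$ are uncorrelated, and the cross terms of $\mathbb E\,\widehat{\mathbf r}_t^{\,T}Q_t\widehat{\mathbf r}_t$ vanish. With (4.5), we obtain

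$$\begin{aligned}
v_t\le{}&v_{t-1}-\mathbb E\,\mathbf f_{t-1}^TMQ_tM\mathbf f_{t-1}+\mathbb E\,\mathbf h_t^TV_tMV_t\mathbf h_t\\
&+\delta_{k+1}\big(d_t+\mathbb E\,\mathbf f_{t-1}^TMQ_tM\mathbf f_{t-1}+\mathbb E\,\mathbf h_t^TQ_t\mathbf h_t\big).
\end{aligned}$$

Since $\delta_{k+1}\le1$, $Q_t\ge0$, and $V_tMV_t+Q_t=2V_t$, this implies

$$v_t\le v_{t-1}+\delta_{k+1}d_t+2\,\mathbb E\,\mathbf h_t^TV_t\mathbf h_t . \tag{4.6}$$

By Lemma 4.1, (4.1), and (2.2),

$$\mathbb E\,\mathbf h_t^TV_t\mathbf h_t\le b\varepsilon_k^2\big(\|\mathbf x_{t-1}\|_M^2+v_{t-1}\big)\le b\varepsilon_k^2\,(aJd+v_{t-1}).$$

If $v_{t-1}\le d$, the last term in (4.6) is therefore at most $4abJ\varepsilon_k^2d$. Starting from $v_0=0$, induction on $t$ gives

$$v_t\le\delta_{k+1}(d_1+\dots+d_t)+4abJt\,\varepsilon_k^2\,d\le\delta_kd\le d .$$

For $t=J$, this is (4.4).

Take $k=0$ and $\mathbf r=A\mathbf e$. Then (4.4) gives $\mathbb E\|(\widehat T-T)\mathbf e\|_A^2\le\delta(\|\mathbf e\|_A^2-\|T\mathbf e\|_A^2)$. Together with $\mathbb E\widehat T=T$, this is (1.4). Conditioning on the previous cycles gives (4.3). ∎

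We can now add a cost guarantee to the W-cycle theorem [16, Thm. 3.1]. That theorem states that $\rho\le\sigma/(1-\sigma)$ if the two-grid convergence factor is at most $\sigma<1/2$ on every level.

COROLLARY 4.4. *Under the assumptions of section 1, let $q<\tau^{\log_2\tau-1}$, and let the Galerkin two-grid convergence factor be at most $\sigma<1/2$ on every level. For each fixed $\sigma'>\sigma/(1-\sigma)$, there is a W-cycle of cost $O(n)$ with convergence factor at most $\sigma'$. The same factor is attained in root mean square after a setup of $O(n\log n)$ operations that succeeds with probability at least $1-1/n$.*

*Proof.* The condition on $q$ is (1.2) with $\gamma=2$. Apply Theorems 3.2 and 4.3 with $\delta$ small enough in terms of $\sigma$ and $\sigma'$. ∎

## 5. Lower bounds.

Let $q\ge2$. By [2] and (2.6), an approximation of $A_k$ of any fixed spectral accuracy can be applied in $O(n\tau^{-\alpha k})$ operations. We show that this order is the best possible.

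A *linear program* here means a sequence of operations, each of which adds two available values or multiplies one by a real constant. The *cost* of a matrix $F$ is the length of a shortest such program for $\mathbf x\mapsto F\mathbf x$. This notion covers sparse, factored, and low rank representations, with unlimited setup.

Fix $\kappa\ge1$. An *approximation* of an SPD matrix $S$ is either

(a) a symmetric matrix $F$ with $\kappa^{-1}S\le F\le\kappa S$, or

(b) a random matrix $F$ with $\mathbb E\|(F-S)\mathbf x\|_2^2\le\frac1{16}\|S\|_2\,\mathbf x^TS\mathbf x$ for all $\mathbf x$.

The matrices of section 4 satisfy (b) when $R_k=I/\|A_k\|_2$. In case (b), a lower bound on the cost is understood to hold with probability at least $1/4$.

The next lemma rests on a parameter count, a standard tool of algebraic complexity [6]. We use the following facts about semialgebraic sets [4]. Taking a closure or a polynomial image does not increase the dimension. If a projection has an image of dimension at most $d_1$ and fibers of dimension at most $d_2$, then its domain has dimension at most $d_1+d_2$.

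LEMMA 5.1. *Let $h$ divide $s$. There is an $s\times s$ block diagonal matrix $Y$, with blocks of order $h$, such that $Z=(I\ \ Y)$ has the following property. For every SPD matrix $G$ and all sufficiently small $t>0$, every approximation of $S_t=Z^TZ+tG$ has cost at least $hs/2$.*

*Proof.* Let $\mathcal F$ be the closure of the set of $2s\times2s$ matrices of cost less than $hs/2$. Apart from the values of their constants, there are finitely many programs of that length. Hence $\mathcal F$ is semialgebraic, and $\dim\mathcal F<hs/2$.

Put $N_Y=\binom{-Y}{I}$, so that $ZN_Y=0$. Consider the pairs $(F,Y)$ with

$$F\in\mathcal F,\qquad\operatorname{rank}F\ge s/2,\qquad FN_Y=0 . \tag{5.1}$$

Write $F=(F_1\ \ F_2)$. The last condition means $F_2=F_1Y$, so $\operatorname{rank}F_1\ge s/2$. Split $F_1$ into blocks $F_{1,i}$ of $h$ columns. For fixed $F$, the possible $Y$ form an affine space of dimension

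$$\sum_ih\,(h-\operatorname{rank}F_{1,i})\le h\,(s-\operatorname{rank}F_1)\le hs/2 .$$

The pairs (5.1) therefore form a set of dimension less than $hs$, which is the dimension of the space of all $Y$. We can thus fix $Y$ with $\|Y\|_2<1$ for which no $F$ satisfies (5.1). The matrix $Z^TZ$ has $s$ nonzero eigenvalues, all in $[1,2)$.

Suppose that the claim fails along a sequence $t\to0$. In case (a), the approximations have a limit point $F\in\mathcal F$ with $\kappa^{-1}Z^TZ\le F\le\kappa Z^TZ$. This $F$ satisfies (5.1), a contradiction.

In case (b), $\|S_t\|_2\le2$ and $\operatorname{tr}S_t\le2s$ for small $t$. In the Frobenius norm, we then have

$$\mathbb E\|F-S_t\|_{\rm F}^2\le s/4,\qquad\mathbb E\|FN_Y\|_{\rm F}^2=O(t).$$

By Markov's inequality, the bounds $\|F-S_t\|_{\rm F}^2\le s/2$ and $\|FN_Y\|_{\rm F}^2=O(t)$ hold together with probability at least $1/4$. As the claim fails, $F\in\mathcal F$ with probability greater than $3/4$. So some realization in $\mathcal F$ satisfies both bounds. A limit point $F\in\mathcal F$ has $FN_Y=0$ and $\|F-Z^TZ\|_{\rm F}^2\le s/2$. The Eckart–Young theorem gives $\operatorname{rank}F\ge s/2$, again a contradiction. ∎

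THEOREM 5.2. *Let $\tau,q\ge2$ and $k\ge1$ be integers, and let $\kappa\ge1$.*

(i) *For arbitrarily large $n$, there is a hierarchy as in section 1 for which every approximation of $A_k$ has cost at least $n\tau^{-\alpha k}/8$.*

(ii) *For $n=(q\tau)^k$, there is a hierarchy as in section 1 for which every approximation of $A_k$ of type* (a) *has at least $n^{2(1-\alpha)}$ nonzero entries. This exponent exceeds $1$ if $q>\tau$.*

(iii) *Drop the form (1.1). For arbitrarily large $n$, there is an SPD matrix $A$ with at most four nonzero entries per row, and a hierarchy with one nonzero entry per row of each $P_l$, for which every approximation of $A_k$ has cost at least $n/12$.*

*Proof.* We take $n_l=\tau^{k-l}n_k$ for $l\le k$. The coarser levels play no role and can be appended by injection.

We first describe a construction. Let $Z$ be an $s\times n_k$ matrix with at most $q^j$ nonzero entries per row, where $1\le j\le k$, and assume that

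$$sq^l\le n_l/2\qquad(0\le l<j). \tag{5.2}$$

For $l<k$, let $P_{l+1}$ copy the $n_{l+1}$ values of level $l+1$ and create $n_l-n_{l+1}\ge n_l/2$ new values. Evaluate each entry of $Z\mathbf x$ by a $q$-ary summation tree of depth $j$. Thus $sq^{j-1}$ new values on level $j-1$ are combinations of at most $q$ entries of $\mathbf x$. For $l<j-1$, $sq^l$ new values on level $l$ are sums of $q$ new values from level $l+1$. All other new values are zero.

Then $s$ entries of $\Pi_k\mathbf x$ form $Z\mathbf x$. Let $A$ be diagonal, equal to $1+t$ at these positions and to $t$ elsewhere. This gives

$$A_k=Z^TZ+t\,\Pi_k^T\Pi_k .$$

(i) Let $j=\lfloor\alpha k\rfloor+1\le k$ and $h=q^j-1$. Let $s$ be any multiple of $h$, let $n_k=2s$, and take $Z$ from Lemma 5.1. Condition (5.2) reads $(q\tau)^l\le\tau^k$ for $l<j$, and it holds because $l\le\alpha k$. By (2.4), $h\ge q^j/2\ge\tau^{(1-\alpha)k}/2$. For small $t$, the cost is at least $hn_k/4\ge n\tau^{-\alpha k}/8$.

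(ii) Take $n_k=q^k$, $j=k$, $s=1$, and $Z=(1,\dots,1)$. An approximation of type (a) satisfies $F_{ii}\ge1/\kappa$ and $F_{ii}+F_{ll}-2F_{il}=O(t)$ for $i\ne l$. For small $t$, all its $q^{2k}=n^{2(1-\alpha)}$ entries are nonzero.

(iii) Let $h=\lfloor\tau^k/2\rfloor\ge\tau^k/3$, let $s$ be a multiple of $h$, and let $S=Z^TZ+tI$ be given by Lemma 5.1. Up to a permutation, $S$ is block diagonal with blocks of order $2h\le\tau^k$. Use piecewise constant prolongations with $n_k=2s$, so that each index $i$ on level $k$ has an aggregate of $\tau^k$ fine nodes.

In aggregate $i$, choose distinct nodes $(i,l)$, one for each $l$ in the block of $i$. Let $E$ have the entry $S_{il}$ at position $((i,l),(l,i))$, and zeros elsewhere. Then $E$ is symmetric and $\Pi_k^TE\Pi_k=S$.

Let $D$ be the sum of the graph Laplacians of one spanning path in each aggregate. Its null space is the range of $\Pi_k$, on which $E$ is positive definite. Hence $A=E+\Lambda D$ is SPD for large $\Lambda$. It has at most four nonzero entries per row, and $A_k=S$. The cost is at least $hn_k/4\ge n/12$. ∎

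Consider any cycle that applies an approximation of $A_k$ at each visit to level $k$. By (i), it may need on the order of $n(\gamma\tau^{-\alpha})^k$ operations on that level alone. For such cycles, (1.2) cannot be relaxed to allow any $\gamma>\tau^\alpha$. We leave the case of equality open. These bounds concern coarse grid products, not all possible solvers; indeed, $A$ is diagonal in (i) and (ii).

**Comparison with the two-grid perturbation analysis.** The inequalities of [16] compare each level of a cycle with an exact two-grid method. A two-grid factor is thereby lost on every level, so that no uniform V-cycle bound results, even for unperturbed matrices. The transfer of two-grid bounds to the V-cycle requires further conditions [15]. Theorem 3.1 uses the Galerkin cycle itself as the reference. Any uniform convergence result for that cycle, however it was proved, carries over when the sum of the tolerances is small. On the other hand, the analysis of [16] allows nonsymmetric smoothers and large perturbations, and ours does not.

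**Comparison with other representations of the coarse grid matrices.** Galerkin cycles can be run without assembling coarse grid matrices; see, e.g., [13]. If every product goes through the finest level, the cost is of order $nL$ for the V-cycle and $n2^L$ for the W-cycle. Keeping all the factors $\Pi_k^T\mathbf c_i$, as is done during the setup in [17], leaves $m$ terms on every level. Dropping entries, as in [3, 9, 19], is subject to Theorem 5.2(ii) whenever spectral equivalence is preserved.

For example, let $\tau=8$ and $q=27$. Then every spectrally equivalent coarse grid matrix on some level may have more than $n^{1.22}$ nonzero entries. For the same hierarchies, Theorems 3.2 and 4.3 give V-cycles and W-cycles of cost $O(n)$.
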